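# Monotone and Convex Classification in a Large Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector $\mathbf X$, uniform on $(0,1)^n$, is to be classified in a network in which node $i$ observes only $X_i$. We determine the mean sum rate required by the hardest monotone classifier and by the hardest convex classifier, to within $O(n\log\log n)$ bits, for every error probability $\epsilon\in[0,1/2]$. For monotone classifiers it is $(1-2\epsilon)\frac n2\log n$. For convex classifiers it is $(1-2\epsilon)\frac n4\log n$ at fixed $\epsilon>0$ and $\frac{3n}{4}\log n$ at $\epsilon=0$. Thus the convex class is the cheaper of the two at a fixed $0<\epsilon<1/2$ and the more expensive at zero error. A companded bit-exchange protocol attains all of these rates. The lower bounds hold for randomized broadcast protocols with any number of rounds, even with block coding.

## I. Introduction

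Vaishampayan [1] posed the problem of implementing a 2-classifier $f(\mathbf X)$ in a network of $n$ sensors with independent uniform observations, and studied the linear classifiers $\sum_i\pm X_i\gtrless a$. In his zero-error protocol each node sends successive binary digits of its observation. When $a$ is the mean of the sum, his analysis gives about $\frac12\log n$ rounds.

A linear classifier has two useful properties: it is monotone in each coordinate, and its decision regions are convex. We ask what each property is worth alone. For the hardest classifier with each property, and the same uniform source, the coefficient of $n\log n$ in the sum rate is as follows.

| | fixed $\epsilon>0$ | $\epsilon=2^{-n^{c}}$, $0<c<1$ | $\epsilon=0$ |
|---|---|---|---|
| monotone | $(1-2\epsilon)/2$ | $1/2$ | $1/2$ |
| convex | $(1-2\epsilon)/4$ | $1/4+c/2$ | $3/4$ |

Passing from a small fixed error to zero error barely changes the monotone rate, but it triples the convex rate.

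Sec. II reviews earlier work and Sec. III states the model and the main theorem. Protocols are analyzed in Secs. IV and V, the matching lower bounds are proved in Sec. VI, and Sec. VII concludes.

## II. Background

As in [1], cost and error are averaged over the input, following [2]. The lower bound obtained in [1] for large networks is $n$ bits. The best general upper bound we know for our two classes comes from Harms and Yoshida [3]. They show that a monotone or convex classifier is non-constant on an $O(n/r)$ fraction of the cells of any grid of side $r$, which gives a sum rate of $n\log n+O(n)$. We know of no published superlinear lower bound for either class under the uniform source.

The exponent $1/4$ originates in Gaussian geometry. Ball [4] proved that convex sets have Gaussian perimeter $O(n^{1/4})$, and Nazarov [5] showed that a random polytope attains this order; see also [6]. For the uniform measure on the cube the perimeter can be of order $n$ (see [7] for log-concave product measures), which is why we compand. Companding for distributed computation of smooth functions is studied in [8].

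Our hard classifiers are variants of Nazarov's polytope and of Talagrand's random monotone formula [9]. Both have been used for lower bounds in property testing [10], [11]. The independence of the inputs given a transcript is a standard tool, applied to sums in [12]. The comparison of three thresholds in Sec. VI-E is inspired by the argument of Chakrabarti and Regev for gap-Hamming distance [13].

## III. Problem Setup

Let $\mu$ be the uniform measure on $(0,1)^n$ and let $\mathbf X\sim\mu$. A classifier is a Borel function $f:(0,1)^n\to\{0,1\}$. It is *convex* if $f^{-1}(1)$ is convex. It is *monotone* if it is nondecreasing in every coordinate, possibly after some of the substitutions $x_i\mapsto1-x_i$. Nodes can make these substitutions locally, so we ignore them.

A *broadcast protocol* involves the $n$ sensors and a leader, who has no input. Each party may use private coins. The bits sent so far determine who sends the next bit, or else end the session and determine its label. The session must end almost surely. Let $\Pi$ be the transcript, and let $I(f,\epsilon)$ be the infimum of $I(\mathbf X;\Pi)$ over protocols whose label differs from $f(\mathbf X)$ with probability at most $\epsilon$.

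A *star protocol*, as used in [1], is the special case in which each bit travels between the leader and one sensor, and every sensor learns the label. Let $R(f,\epsilon)$ be the infimum of the mean total number of bits over star protocols with error probability at most $\epsilon$. Transcripts form a prefix code, so $I(f,\epsilon)\le R(f,\epsilon)$.

We write $\log$ for $\log_2$ and put
$$L=\min\{n,\log(1/\epsilon)\}.$$
Throughout, $n$ is sufficiently large. The constants $c,C>0$ and those implied by $O(\cdot)$ are absolute.

**Theorem 1.** *Uniformly in $0\le\epsilon\le1/2$,*
$$\sup_{f\text{ monotone}}R(f,\epsilon)=(1-2\epsilon)\,\frac n2\log n+O(n\log\log n),\tag{1}$$
$$\sup_{f\text{ convex}}R(f,\epsilon)=(1-2\epsilon)\Big(\frac n4\log n+\frac n2\log L\Big)+O(n\log\log n).\tag{2}$$
*Both statements remain true with $I$ in place of $R$.*

It suffices to bound $R$ from above and $I$ from below.

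**Remark 1.** Block coding does not improve these rates. Suppose $b$ independent inputs $\mathbf X^1,\dots,\mathbf X^b$ are classified together, each with error probability at most $\epsilon$. The mean cost is at least $\sum_jI(\mathbf X^j;\Pi)$. Each term is at least $I(f,\epsilon)$, because the sensors could generate the other inputs from private coins.

## IV. The Companded Bit-Exchange Protocol

Let $g(z)=1/(1+e^{-z})$ and $Z_i=g^{-1}(X_i)$. In round $0$, node $i$ sends $\lfloor Z_i\rfloor$ in signed unary, at a mean cost of $O(1)$ bits. In round $t\ge1$ it sends the $t$th binary digit of the fractional part of $Z_i$.

After round $t$ the leader knows that $\mathbf X$ is uniform on a box, which we call the *level-$t$ cell*. Let $\epsilon_t$ be the conditional probability of the less likely class in this cell. The leader stops when $\epsilon_t\le\epsilon$ and announces the more likely class. The error probability is then at most $\epsilon$.

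**Theorem 2.** *For $t\ge0$ and $0\le\epsilon\le1/2$,*
$$\Pr[\epsilon_t>\epsilon]\le A\,2^{-t},$$
*where $A=\sqrt n$ if $f$ is monotone and $A=Cn^{1/4}\sqrt L$ if $f$ is convex.*

In particular, the mean stopping time at zero error is at most $\frac12\log n+O(1)$ for monotone $f$ and at most $\frac34\log n+O(1)$ for convex $f$.

**Remark 2.** Plain binary expansions do not achieve this. Let $m=\lceil\log n\rceil$ and $f^{-1}(1)=[2^{-m},1)^n$, so that $f$ is both monotone and convex. After $t<m$ digits of each $X_i$, the class is undecided unless every $X_i\ge2^{-t}$. The mean stopping time is therefore at least $\sum_{t<m}(1-e^{-n2^{-t}})=\log n-O(1)$.

### A. Analysis for Monotone Classifiers

This is a continuous form of the usual $\sqrt n$ bound on the total influence of a monotone function. Apply $g$ coordinatewise and let $F(u)=E f(g(\mathbf Z+u\mathbf 1))$. The density of $Z_i$ is $g'$, whose logarithmic derivative is $1-2g$. Hence
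$$F'(u)=E\Big[f(g(\mathbf Z+u\mathbf 1))\sum_i(2X_i-1)\Big]\le\tfrac12E\Big|\sum_i(2X_i-1)\Big|\le\tfrac12\sqrt n .$$
If $f$ is not constant on the level-$t$ cell, then $f(g(\mathbf Z-2^{-t}\mathbf 1))=0$ and $f(g(\mathbf Z+2^{-t}\mathbf 1))=1$. This event has probability $F(2^{-t})-F(-2^{-t})\le\sqrt n\,2^{-t}$, which proves the monotone case of Theorem 2.

### B. Analysis for Convex Classifiers

We need a non-Gaussian form of Ball's bound [4].

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be independent, with compactly supported $C^2$ densities $q_i$. Suppose that $q_i''$ vanishes wherever $q_i$ does and that $\int_{q_i>0}(q_i'')^2/q_i\le J$. If $K\subset\mathbb R^n$ is bounded and convex with nonempty interior, then for $u\ge0$,*
$$\Pr[\operatorname{dist}(\mathbf Y,\partial K)\le u]\le3(nJ)^{1/4}u .$$

*Proof.* Let $q=\prod_iq_i$ and $M=\sqrt{nJ}$. The variables $(q_i''/q_i)(Y_i)$ are independent and centered, so $\int|\Delta q|\le M$.

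Let $d$ be the signed distance to $\partial K$, negative inside $K$. It is convex, and $|\nabla d|=1$ almost everywhere. Let $\varphi\ge0$ be smooth with compact support, and let $\chi(u)=\int_{-\infty}^u\varphi$. Any mollification $\tilde d$ of $d$ is convex, so
$$\Delta(\chi\circ\tilde d)\ge\varphi'(\tilde d)\,|\nabla\tilde d|^2 .$$
Integrate against $q$, integrate by parts, and let $\tilde d\to d$. This gives
$$E\varphi'(d(\mathbf Y))\le\int(\chi\circ d)\,\Delta q\le M\int\varphi .$$
Thus the law of $d(\mathbf Y)$ has distributional derivative at least $-M$. It therefore has a density $p$ satisfying $p(u+v)\ge p(u)-Mv$ for $v\ge0$. Integrating over $0\le v\le p(u)/M$ gives $p(u)^2/(2M)\le1$. So $p\le\sqrt{2M}$, and the lemma follows. ∎

Let $K=f^{-1}(1)$ be convex. If $K$ has empty interior then $\epsilon_t=0$, so assume otherwise. Define
$$\|\mathbf v\|_{\mathbf x}^2=\sum_i\frac{v_i^2}{x_i^2(1-x_i)^2},\qquad \rho(\mathbf x)=\min_{\mathbf y\in\partial K}\|\mathbf y-\mathbf x\|_{\mathbf x}.$$
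Since $g'=g(1-g)$ and $|(\ln g')'|\le1$, the weight $x(1-x)$ changes by a factor of at most $e$ when $g^{-1}(x)$ changes by at most $1$.

**Lemma 2.** $\Pr[\rho(\mathbf X)\le u]\le Cn^{1/4}u$ *for all $u\ge0$.*

*Proof.* Let $W_i=Z_i+V_i$, where the $V_i$ are independent of $\mathbf X$ and of each other, with density $\kappa(v)\propto(1-v^2)_+^4$. Given $\mathbf W=\mathbf w$, the variables $Y_i=X_i/g'(w_i)$ are independent, with densities
$$q_i=(\kappa\circ h_i)/c_i,\qquad h_i(y)=w_i-g^{-1}\big(g'(w_i)\,y\big).$$
On the support of $q_i$ we have $e^{-1}\le|h_i'|\le e$ and $|h_i''|\le e^2$. Hence $e^{-1}\le c_i\le e$ and
$$\int\frac{(q_i'')^2}{q_i}\le C\int_{-1}^1\frac{(\kappa'')^2+(\kappa')^2}{\kappa}<\infty .$$
Apply Lemma 1 to $\mathbf Y$ and the correspondingly rescaled $K$. The Euclidean norm in the rescaled coordinates is within a factor $e$ of $\|\cdot\|_{\mathbf X}$. Averaging over $\mathbf W$ completes the proof. ∎

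Consider a level-$t$ cell with $\epsilon_t>\epsilon$. Rescale the coordinates so that it becomes the unit cube, and let $d$ be the signed distance to $\partial K$ in these coordinates. For every $\mathbf x$ in the cell, its original $i$th side has length at most $e2^{-t}x_i(1-x_i)$. Hence $\rho\le e2^{-t}|d|$ on the cell.

We claim that $|d|\le\sqrt L+1$ on at least half of the cell. If $L=n$, this holds on the whole cell, because the cell meets $\partial K$ and has diameter $\sqrt n$.

Otherwise $\epsilon=2^{-L}$, and we use concentration on the unit cube [14]: a 1-Lipschitz function exceeds its median by $u$ or more with probability at most $e^{-\pi u^2}$, and likewise from below. Both $\{d\le0\}$ and $\{d\ge0\}$ have probability greater than $2^{-L}$, so the median of $d$ has absolute value at most $\sqrt L$. The claim follows since $2e^{-\pi}<1/2$.

By Lemma 2,
$$\Pr[\epsilon_t>\epsilon]\le2\Pr\big[\rho(\mathbf X)\le e2^{-t}(\sqrt L+1)\big]\le Cn^{1/4}\sqrt L\,2^{-t}.$$
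This completes the proof of Theorem 2.

### C. The Sum Rate

Run the rounds up to $t_0=\lceil\log A\rceil$ without feedback, and apply the stopping rule from then on. By Theorem 2 the mean number of further rounds is at most $\sum_{t\ge t_0}A2^{-t}\le2$. Feedback costs two bits per node per round, so the sum rate is at most $n\log A+O(n)$.

To gain the factor $1-2\epsilon$, the leader skips the session with probability $2(\epsilon-\epsilon')$ and announces the class that is more likely a priori. Otherwise it runs the protocol with tolerance $\epsilon'$. The total error probability is at most $\epsilon$.

For monotone $f$ take $\epsilon'=0$. For convex $f$ take $\epsilon'=\epsilon/\ln n$, which multiplies $L$ by at most $1+\log\ln n$. The term $2\epsilon'n\log A$ is $O(n)$, and the upper bounds in (1) and (2) follow.

## V. One-Way Protocols

Suppose the nodes send rounds $0,\dots,t$ with no feedback and the leader chooses the more likely class. The error probability is $\int_0^{1/2}\Pr[\epsilon_t>u]\,du$. By Theorem 2 this is at most $\sqrt n\,2^{-t}$ for monotone $f$ and at most $Cn^{1/4}2^{-t}$ for convex $f$. Error probability $\epsilon>0$ is therefore achieved at mean sum rates
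$$\frac n2\log n+n\log\frac1\epsilon+O(n)\qquad\text{and}\qquad\frac n4\log n+n\log\frac1\epsilon+O(n),$$
respectively. At $\epsilon=1/\log n$, for example, these agree with (1) and (2). At that error level, interaction lowers the worst-case rate of either class by only $O(n\log\log n)$ bits.

## VI. Lower Bounds for Interactive Protocols

Put $\ell=\ln n$ and $\delta=1/\ell$. We use the following Chernoff bound. If $U$ is a sum of independent variables with values in $[0,\eta]$ and has mean $m$, then
$$\Pr[U\le m-u]\le\exp\big(-u^2/(2\eta m)\big).\tag{3}$$
It also holds for sampling without replacement [15].

### A. Wide Posteriors

Given $\mathbf X=\mathbf x$, the probability of any partial transcript is a product of functions of the individual $x_i$. Thus the posterior law of $\mathbf X$ is always a product measure, and each transmitted bit changes at most one of its factors.

Fix $s\in[1/n,1/4]$. A probability measure on $(0,1)$ is *$s$-wide* if every closed interval of length $2s$ has mass at most $1-\delta$. Two independent samples from it differ by more than $s$ with probability at least $\delta$. A product measure is *$s$-wide* if at least $\delta n$ of its factors are.

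A factor that is not $s$-wide has divergence at least $(1-\delta)\log\frac1{2s}-1$ from the uniform law, by data processing. Since $\delta\log(1/s)\le\log e$, a product measure $\nu$ with fewer than $\delta n+1$ wide factors satisfies
$$D(\nu\|\mu)\ge n\log(1/s)-Cn.\tag{4}$$

An *$s$-wide decomposition* is a representation of $\mu$ as a countable mixture $\sum_\tau w_\tau\nu_\tau$ of $s$-wide product probability measures. We write $\langle\Phi(\nu)\rangle$ for $\sum_\tau w_\tau\Phi(\nu_\tau)$.

**Lemma 3.** *Suppose that $\langle|\nu(f=1)-\frac12|\rangle\le\gamma$ for every $s$-wide decomposition. Then*
$$I(f,\epsilon)\ge(1-2\epsilon-2\gamma)\,n\log(1/s)-Cn.$$

*Proof.* Interrupt the protocol as soon as the posterior has fewer than $\delta n+1$ wide factors, and let $\Pi'$ be the resulting transcript. One bit changes at most one factor, so the posteriors given $\Pi'$ form an $s$-wide decomposition.

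Let $q$ be the probability that the session ends without interruption. Such sessions contribute at least $q/2-\gamma$ to the error probability, so $q\le2\epsilon+2\gamma$. In all other sessions (4) holds. Finally, $I(\mathbf X;\Pi)\ge I(\mathbf X;\Pi')=\langle D(\nu\|\mu)\rangle$. ∎

### B. Random Unions of Increasing Sets

A set is *increasing* if its indicator is nondecreasing in every coordinate. We build classifiers satisfying Lemma 3 from many small random increasing sets. The protocol may depend on these sets, so the estimate has to hold for all decompositions at once.

**Lemma 4.** *Let $H$ be a random increasing subset of $(0,1)^n$. Put $p(\mathbf x)=\Pr[\mathbf x\in H]$ and $\bar p=\int p\,d\mu$. Suppose that $\bar p\ge2^{-n/2}$ and*

*(a) $\int p^2\,d\mu\le(1+C\delta^2)\,\bar p^{\,2}$;*

*(b) $\langle E\,\nu(H)^2\rangle\le n^{-20}\,\bar p$ for every fixed $s$-wide decomposition.*

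*Then there are realizations $H_1,\dots,H_N$ of $H$ such that $K=(0,1)^n\setminus\bigcup_jH_j$ satisfies $\langle|\nu(K)-\frac12|\rangle=O(\delta)$ for every $s$-wide decomposition.*

*Proof.* Take $N=\lceil(\ln2)/\bar p\rceil$ independent copies of $H$. Applying (b) to $\mu$ itself gives $\bar p^{\,2}\le E\mu(H)^2\le n^{-20}\bar p$. Hence $\bar p\le n^{-20}$, and (a) implies
$$\int|Np-\ln2|\,d\mu=O(\delta).\tag{5}$$
With $\eta=n^{-10}$, define
$$\Lambda(\nu)=\sum_j\nu(H_j),\qquad\Lambda'(\nu)=\sum_j\min\{\nu(H_j),\eta\}.$$

*Step 1: discretization.* Divide each axis into $n^2$ equal bins, and let $H^-$ be the union of the grid cells contained in $H$. If $\mathbf x\in H$ and $\max_ix_i<1-n^{-2}$, then $\mathbf x+n^{-2}\mathbf 1\in H^-$. By Cauchy–Schwarz and (a),
$$E\mu(H\setminus H^-)\le\int_{\max_ix_i\ge1-n^{-2}}p\,d\mu\le2\bar p/\sqrt n.\tag{6}$$

*Step 2: a uniform lower bound.* With probability at least $1-e^{-n}$, every product probability measure $\nu$ satisfies
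$$\Lambda'(\nu)\ge(1-1/n)\,N\,E\min\{\nu(H^-),\eta\}-2/n.\tag{7}$$
To see this, round the $n^3$ bin masses of the factors of $\nu$ down to multiples of $2^{-n}$. This gives a product measure $\tilde\nu\le\nu$ on the grid cells, with total mass at least $1-n^32^{-n}$. There are at most $e^{n^4}$ possibilities for $\tilde\nu$.

For each of them, let $m$ be the mean of $\sum_j\min\{\tilde\nu(H_j^-),\eta\}$. By (3) and $(m+1)^2\ge4m$, this sum falls below $m-(m+1)/n$ with probability at most $e^{-2n^8}$. Rounding reduces the mean by at most $Nn^32^{-n}\le1/n$. A union bound gives (7).

*Step 3: choosing the sets.* The sum $\sum_j\mu(H_j)$ has mean $N\bar p\le\ln2+n^{-20}$ and variance at most $n^{-20}$. By Chebyshev's inequality it is at most $\ln2+1/n$, except with probability $O(n^{-18})$.

By (5), $E\mu(K)\le\int e^{-Np}d\mu\le\frac12+O(\delta)$. Markov's inequality gives $\mu(K)\le(1+\delta)E\mu(K)$ with probability at least $\delta/2$. We can therefore fix $H_1,\dots,H_N$ so that (7) holds for all $\nu$ and
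$$\sum_j\mu(H_j)\le\ln2+1/n,\qquad\mu(K)\le\tfrac12+O(\delta).\tag{8}$$

*Step 4: averaging.* Take any $s$-wide decomposition. In (7), the expectation is over a fresh copy of $H$, so (b) applies. Since $\min\{y,\eta\}\ge y-y^2/\eta$ for $y\ge0$,
$$E\min\{\nu(H^-),\eta\}\ge\int p\,d\nu-E\nu(H\setminus H^-)-E\nu(H)^2/\eta .$$
Combining this with (5), (6), (7) and (b) gives $\langle(\ln2-\Lambda')_+\rangle=O(\delta)$. On the other hand $\Lambda'\le\Lambda$, and $\langle\Lambda\rangle\le\ln2+1/n$ by (8). Therefore
$$\langle|\Lambda'-\ln2|\rangle+\langle\Lambda-\Lambda'\rangle=O(\delta).$$

Harris's inequality [16] states that decreasing events are positively correlated under a product measure. It gives
$$\nu(K)\ge\prod_j(1-\nu(H_j))\ge\prod_j\big(1-\min\{\nu(H_j),\eta\}\big)-(\Lambda-\Lambda')\ge e^{-\Lambda'/(1-\eta)}-(\Lambda-\Lambda').$$
Hence $\langle(\frac12-\nu(K))_+\rangle=O(\delta)$. Since $\langle\nu(K)\rangle=\mu(K)\le\frac12+O(\delta)$, the lemma follows. ∎

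### C. Monotone Classifiers

Let $\alpha=\delta/\sqrt n$ and $s=\ell^5/\sqrt n$. Choose independent thresholds $\theta_i$, each equal to $0$ with probability $1-\alpha$ and uniform on $(0,1)$ otherwise. Put
$$H=\{\mathbf x:x_i>\theta_i\text{ for all }i\}.$$
Then $p(\mathbf x)=\prod_i(1-\alpha+\alpha x_i)$ and $\bar p=(1-\alpha/2)^n\ge2^{-n/2}$. Condition (a) holds because
$$\frac{\int p^2d\mu}{\bar p^{\,2}}=\Big(1+\frac{\alpha^2}{12(1-\alpha/2)^2}\Big)^n\le1+\delta^2 .$$

For (b), let $\nu$ be $s$-wide and let $G_i(\theta)=\nu(x_i>\theta)$, so that $\nu(H)=\prod_iG_i(\theta_i)$. Suppose the $i$th factor is wide, and let $X_i,X_i'$ be independent samples from it. Then
$$EG_i(\theta_i)-EG_i(\theta_i)^2=\alpha\int_0^1G_i(1-G_i)=\frac\alpha2E|X_i-X_i'|\ge\frac{\alpha\delta s}2 .$$
Thus $EG_i(\theta_i)^2\le(1-\alpha\delta s/2)EG_i(\theta_i)$ for at least $\delta n$ indices, and $EG_i(\theta_i)^2\le EG_i(\theta_i)$ for the others. It follows that
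$$E\nu(H)^2\le e^{-\alpha\delta^2sn/2}E\nu(H)=e^{-\ell^2/2}E\nu(H).$$
Since $\langle E\nu(H)\rangle=\bar p$, condition (b) holds.

Let $f$ be the indicator of the union supplied by Lemma 4. It is monotone, and Lemma 3 gives
$$I(f,\epsilon)\ge(1-2\epsilon)\frac n2\log n-O(n\log\log n).$$
This completes the proof of (1).

### D. Convex Classifiers at Moderate Error Probability

Both convex lower bounds use the following symmetrization. Let $\mathbf X,\mathbf X'$ be independent samples from a product measure, and let $v_i=|X_i-X_i'|$. Let $Y,Y'$ be the values at $\mathbf X,\mathbf X'$ of an affine function with coefficients $\pm1$ on a set $S$ and $0$ elsewhere. Conditionally on the unordered pairs $\{X_i,X_i'\}$, the sum $Y+Y'$ is fixed, while
$$Y-Y'=\sum_{i\in S}\pm v_i$$
with independent fair signs. The fourth moment of such a sum is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, for any index set $T$,
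$$\Pr\Big[\sum_{i\in T}\pm v_i\ge\frac12\Big(\sum_{i\in T}v_i^2\Big)^{1/2}\Big]\ge\frac3{32}>\frac1{11}.\tag{9}$$

Let $k=\lfloor\delta\sqrt n\rfloor$, $\beta=\delta^3$, $r=(\frac12+\beta)k$ and $s=\ell^6n^{-1/4}$. Choose a uniformly random $k$-element set $S$ of nodes and put
$$H=\Big\{\mathbf x:\sum_{i\in S}x_i>r\Big\}.$$

*Tail estimates.* Let $G(t)$ be the probability that a sum of $k$ independent uniform variables exceeds $t$, so that $\bar p=G(r)$. The function $\psi=-\ln G$ is convex, by Prékopa's theorem that marginals of log-concave functions are log-concave [17].

Conditioning on all summands exceeding $2b$ shows that $G((\frac12+b)k)\ge\frac12(1-2b)^k$. Hence $\psi(r)\le3\beta k$ and $\psi(r+\beta k)\le6\beta k$. Also $\psi(k/2)=\ln2$, and $\psi(r)\ge2\beta^2k$ by Hoeffding's inequality. Convexity now gives $\beta\le\psi'(r)\le6$. Thus, for $a\ge0$,
$$\bar p\ge e^{-3\beta k}\ge2^{-n/2},\qquad G(r+a)\le e^{-\beta a}\bar p,\qquad G(r-a)\le e^{6a}\bar p.\tag{10}$$

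*Condition (a).* Let $S'$ be an independent copy of $S$, and let $j=|S\cap S'|$. Resampling the shared coordinates in the sum over $S'$ changes it by at most $j$ and makes it independent of the sum over $S$. So both sums exceed $r$ with probability at most $G(r)G(r-j)\le e^{6j}\bar p^{\,2}$. Moreover,
$$Ee^{6j}=\sum_{T\subseteq S}(e^6-1)^{|T|}\Pr[T\subseteq S']\le(1+e^6k/n)^k\le1+C\delta^2 .$$

*Condition (b).* Let $\nu$ be $s$-wide. By (3), the set $S$ contains at least $\delta k/2$ wide coordinates, except with probability $e^{-\delta k/8}$. Fix such an $S$ and symmetrize $Y=\sum_{i\in S}X_i$ under $\nu$. By (3) again, at least $\delta^2k/4$ indices $i\in S$ have $v_i>s$, except with probability $e^{-\delta^2k/16}$.

On that event, (9) shows that $Y-Y'\ge2a$ with conditional probability at least $1/11$, where $a=s\delta\sqrt k/8$. If also $Y+Y'>2r$, then $Y>r+a$. Since $\Pr[Y+Y'>2r]\ge\nu(H)^2$,
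$$\nu(H)^2\le11\,\nu(Y>r+a)+e^{-\delta^2k/16}.$$
Average over $S$ and over the decomposition, and use (10):
$$\langle E\nu(H)^2\rangle\le\big(11e^{-\beta a}+2e^{3\beta k-\delta^2k/16}\big)\bar p\le n^{-20}\bar p .$$
The last step uses $\beta a\ge c\ell^{3/2}$ and $\beta=\delta^3$.

The set $K$ supplied by Lemma 4 is the intersection of the cube with half-spaces. Its indicator $f$ is therefore convex, and Lemma 3 gives
$$I(f,\epsilon)\ge(1-2\epsilon)\frac n4\log n-O(n\log\log n).$$
This is the lower bound in (2) whenever $L\le\ell^3$.

### E. Convex Classifiers at Small or Zero Error Probability

Assume now that $L>\ell^3$, and note that $\epsilon\le2^{-L}$. We use a version of Nazarov's polytope whose facets are the $\pm1$ classifiers of [1]. Put
$$\lambda=n^{-1/4},\quad N=\big\lceil e^{\sqrt n/24+\ell^2}\big\rceil,\quad r=\frac{n^{3/4}}{12}+\frac{2\ell^2}{\lambda},\quad a=\frac{3\ell^2}{\lambda}.$$
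Write $\boldsymbol\xi=\mathbf X-\frac12\mathbf 1$. For $\mathbf u_1,\dots,\mathbf u_N\in\{\pm1\}^n$, let $V(t)$ be the number of indices $j$ with $\mathbf u_j\cdot\boldsymbol\xi>t$.

**Lemma 5.** *The vectors $\mathbf u_j$ can be chosen so that, for $\mathbf X\sim\mu$,*
$$EV(r)^2\le1/n,\qquad\Pr[V(r-a)=0]\le1/n,\qquad EV(r-3a)\le e^{9\ell^2}.$$

*Proof.* Choose the vectors independently and uniformly, and first average over them as well as over $\mathbf X$. Since $Ee^{\pm\lambda\xi_i}\le e^{\lambda^2/24}$, we have $EV(t)\le Ne^{-\lambda t+\sqrt n/24}$. Thus $EV(r)\le2e^{-\ell^2}$ and $EV(r-3a)\le2e^{8\ell^2}$.

Given $\boldsymbol\xi$, the events $\mathbf u_j\cdot\boldsymbol\xi>r$ are independent, each with probability at most $e^{-\lambda r+\lambda^2|\boldsymbol\xi|^2/2}$. Hoeffding's lemma gives $Ee^{\lambda^2|\boldsymbol\xi|^2}\le e^{\sqrt n/12+1}$. Hence
$$EV(r)^2\le EV(r)+N^2e^{-2\lambda r+\sqrt n/12+1}\le3e^{-\ell^2}.$$

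By Hoeffding's inequality, $\big||\boldsymbol\xi|^2-n/12\big|\le\ell\sqrt n$ except with probability $e^{-\ell^2}$. Fix such a $\boldsymbol\xi$ and tilt the law of $\mathbf u$ by the density $e^{\lambda\mathbf u\cdot\boldsymbol\xi-\Psi}$, where
$$\Psi=\sum_i\ln\cosh(\lambda\xi_i)=\sqrt n/24+O(\ell).$$
Under the tilted law, $\mathbf u\cdot\boldsymbol\xi$ is a sum of independent bounded terms. Its variance is of order $n$, and its mean is
$$\sum_i\xi_i\tanh(\lambda\xi_i)=n^{3/4}/12+O(\ell/\lambda).$$
The Berry–Esseen error is $O(n^{-1/2})$, so the sum lies within $1/\lambda$ of its mean with probability at least $cn^{-1/4}$. On this event the sum exceeds $r-a$, and the tilting density is at most $e^{\sqrt n/24+O(\ell)}$. Under the original law, therefore,
$$\Pr[\mathbf u\cdot\boldsymbol\xi>r-a\mid\boldsymbol\xi]\ge e^{-\sqrt n/24-O(\ell)}\ge n/N .$$
It follows that $\Pr[V(r-a)=0]\le e^{-\ell^2}+e^{-n}$.

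By Markov's inequality, each of the three required bounds fails with probability $o(1)$ over the choice of vectors. ∎

Fix such vectors, and let $f$ be the indicator of the convex set $\{V(r)=0\}$. A typical input is in this set but close to a facet. The next lemma is used to show that a wide posterior must then place some mass beyond a facet. Put
$$m=\delta^2n/2,\qquad B=\lfloor\delta^2L/2\rfloor,\qquad s=6a/\sqrt{mB}.$$
Then $1\le B\le m$, and $s$ is of order $\ell^4n^{-1/4}L^{-1/2}$. In particular $s\in[1/n,1/4]$.

**Lemma 6.** *If $\nu$ is an $s$-wide product measure, $\mathbf u\in\{\pm1\}^n$ and $Y=\mathbf u\cdot\boldsymbol\xi$, then*
$$\nu(Y>r-a)^2\le2n\,11^B\,\nu(Y>r)\,\nu(Y>r-3a)+e^{-\delta^2n/8}.$$

*Proof.* Symmetrize as in Sec. VI-D, and let $W=Y-Y'$. By (3), at least $m$ indices have $v_i>s$, except with probability $e^{-\delta^2n/8}$. Condition on unordered pairs for which this holds.

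Choose $B$ disjoint groups, each containing at least $m/(2B)$ such indices, and apply (9) to each group. The signed sum over the remaining indices is nonnegative with probability at least $1/2$. Hence, with conditional probability at least $11^{-B}/2$,
$$W\ge\frac{Bs}{2}\sqrt{\frac m{2B}}>2a .$$

Now reverse the signs one at a time. This carries $W$ to $-W$ in steps of size at most $2\le2a$. If $W>2a$, one of the first $n$ values in this sequence lies in $(2a,4a]$. Each of these values has the same conditional law as $W$. So $W\in(2a,4a]$ with conditional probability at least $11^{-B}/(2n)$.

If $Y+Y'>2(r-a)$ and $W\in(2a,4a]$, then $Y>r$ and $Y'>r-3a$. The lemma follows because $Y$ and $Y'$ are independent and $\Pr[Y+Y'>2(r-a)]\ge\nu(Y>r-a)^2$. ∎

Consider a protocol for $f$ with error probability at most $\epsilon$. Let $\mathcal G$ be the event that its label is $1$ and its final posterior is $s$-wide. On $\mathcal G$, the protocol errs whenever $V(r)>0$. Cauchy–Schwarz and Lemma 5 give
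$$E[\mathbf 1_{\mathcal G}V(r)]\le\sqrt{\epsilon\,EV(r)^2}\le2^{-L/2}.$$

Take square roots in Lemma 6, sum over the $N$ facets, and average over the transcripts in $\mathcal G$. By Cauchy–Schwarz,
$$E[\mathbf 1_{\mathcal G}V(r-a)]\le\Big(2n\,11^B\,E[\mathbf 1_{\mathcal G}V(r)]\;EV(r-3a)\Big)^{1/2}+Ne^{-\delta^2n/16}.$$
The expression in parentheses is at most $2n\,11^B2^{-L/2}e^{9\ell^2}\le2^{-L/4}$, since $B\le\delta^2L$ and $L>\ell^3$. The right side is therefore at most $1/n$. The left side is at least $\Pr[\mathcal G]-1/n$ by Lemma 5. Thus $\Pr[\mathcal G]\le2/n$.

The label is $0$ with probability at most $\epsilon+\Pr[V(r)>0]\le2/n$. So the final posterior fails to be $s$-wide with probability at least $1-4/n$. By (4),
$$I(\mathbf X;\Pi)\ge(1-4/n)\,n\log\frac1s-Cn=\frac n4\log n+\frac n2\log L-O(n\log\log n).$$
This completes the proof of (2) and of Theorem 1.

## VII. Summary and Conclusions

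For independent uniform inputs, we determined the worst-case sum rates of monotone and convex classifiers at every error probability, up to $O(n\log\log n)$ bits. After companding, monotonicity alone guarantees the $\frac12\log n$ mean stopping time found in [1] for linear classifiers. Convexity alone requires $\frac34\log n$ bits per node in the worst case at zero error, but only about $\frac14\log n$ at a small fixed error. The leading terms of the two rates cross at $\epsilon=2^{-\sqrt n}$.

The lower bounds are asymptotic, and their classifiers are random constructions with $\exp(n^{1/2+o(1)})$ terms. We do not know whether the remainder can be reduced to $O(n)$. The monotone result carries over to all independent atomless sources by the quantile transform. That transform does not preserve convexity, and it remains open whether some other independent source raises the convex coefficient above $3/4$.

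## References

[1] V. A. Vaishampayan, "Classification in a large network," arXiv:1902.05531, 2019.

[2] A. Orlitsky and A. El Gamal, "Average and randomized communication complexity," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[3] N. Harms and Y. Yoshida, "Downsampling for testing and learning in product distributions," arXiv:2007.07449.

[4] K. Ball, "The reverse isoperimetric problem for Gaussian measure," *Discrete Comput. Geom.*, vol. 10, pp. 411–420, 1993.

[5] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, pp. 169–187, 2003.

[6] S. Nadimpalli and C. Pascale, "On the maximal Gaussian perimeter of convex sets, revisited," arXiv:2508.20079, 2025.

[7] S. Brazitikos, A. Giannopoulos, A. Hmadi and N. Tziotziou, "On the maximal perimeter of isotropic log-concave probability measures," arXiv:2602.03831, 2026.

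[8] V. Misra, V. K. Goyal and L. R. Varshney, "Distributed scalar quantization for computing: High-resolution analysis and extensions," *IEEE Trans. Inf. Theory*, vol. 57, pp. 5298–5325, 2011.

[9] M. Talagrand, "How much are increasing sets positively correlated?" *Combinatorica*, vol. 16, 1996.

[10] X. Chen, A. De, S. Nadimpalli, R. A. Servedio and E. Waingarten, "Lower bounds for convexity testing," in *Proc. SODA*, pp. 446–488, 2025.

[11] A. Belovs and E. Blais, "A polynomial lower bound for testing monotonicity," in *Proc. STOC*, 2016.

[12] D. P. Woodruff and Q. Zhang, "Tight bounds for distributed functional monitoring," in *Proc. STOC*, 2012.

[13] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of gap-Hamming-distance," *SIAM J. Comput.*, vol. 41, 2012.

[14] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001, ch. 2.

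[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[16] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[17] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.
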